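# On the Size of the Quasi-normal Component in Trust-region Algorithms for Equality-constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dennis and Vicente proved convergence to a second-order point for a general composite-step trust-region algorithm. They require the quasi-normal component of the step to be $O(\|C\|)$, where $C$ is the constraint residual, and they impose two further conditions that tie this component and the multipliers to the trust radius.

Under the usual boundedness and full-rank assumptions, we show that the size bound can be relaxed to $o(\|C\|^{1/2})$, and that the other two conditions can be replaced by consistency of the multipliers and Hessians near stationary points. No bound $\kappa\|C\|^{1/2}$ with $\kappa>0$ suffices. Under such a bound, for every tangential fraction of optimal decrease less than one, some run of the algorithm converges to a strict saddle point. For small fractions, some run converges to a nonstationary point.

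If both subproblems are solved exactly, with an arbitrary choice among minimizers, convergence is guaranteed if and only if the quasi-normal component is allotted less than half of the trust radius. Finally, consistency is not enough for the local theory. On a problem with Lipschitz second derivatives, the algorithm with Newton multipliers rejects infinitely many full steps while converging to a nondegenerate minimizer.

**Key words.** Equality-constrained optimization, trust regions, SQP methods, quasi-normal component, second-order necessary conditions, hard case, Maratos effect

**AMS subject classification.** 49M37, 90C30, 90C55

## 1. Introduction

Composite-step trust-region algorithms solve the problem

$$\text{minimize } f(x)\quad\text{subject to } C(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $C:\mathbb R^n\to\mathbb R^m$, and $m<n$, by steps with two parts. A quasi-normal component $s_k^{\mathsf n}$ reduces the linearized infeasibility. A tangential component $s_k^{\mathsf t}$ then reduces a model of the Lagrangian $\ell(x,\lambda)=f(x)+\lambda^TC(x)$. See Byrd, Schnabel, and Shultz [1], Omojokun [14], and the book [3, Chapter 15].

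Dennis, El-Alem, and Maciel [4] gave a first-order theory in which the two components need not be orthogonal. In place of orthogonality they ask that

$$\|s_k^{\mathsf n}\|=O(\|C_k\|). \tag{1.2}$$

Dennis and Vicente [6] extended this theory to second-order points. They use exact Lipschitz Hessians, a fraction of optimal decrease for the tangential component, and the conditions

$$\nabla_x\ell_k^Ts_k^{\mathsf n}\le O(\delta_k\|C_k\|),\qquad \|\Delta\lambda_k\|=O(\delta_k). \tag{1.3}$$

Here $\delta_k$ is the trust radius and $\Delta\lambda_k$ is the change in the multipliers.

The second-order results of [1] and of El-Alem [9] use orthogonal components and least-squares multipliers. Condition (1.2) is retained in the extensions to bound constraints [5] and to inexact linear solvers [12]. Recent work on second-order points [7], [10], [11] gives complexity bounds for other algorithms. We know of no earlier result that determines how far (1.2) can be weakened.

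We show that the threshold is the square root of the infeasibility. The first-order conclusion of [4] holds if

$$\|s_k^{\mathsf n}\|=o(\|C_k\|^{1/2}).$$

So does the second-order conclusion of [6], without (1.3), provided the multipliers and Hessians become accurate near stationary points. No rate of accuracy is required. On the other hand, for every $\kappa>0$, both conclusions can fail under the bound $\|s_k^{\mathsf n}\|\le\kappa\|C_k\|^{1/2}$ when the tangential subproblem is solved inexactly. Our second-order counterexample has a quadratic objective and one quadratic constraint. It satisfies (1.3) and allows any fraction of optimal decrease less than one.

The exponent has a simple origin. The analysis in [6] compares $\|C_k\|$ with $\delta_k$, but a step of length $\delta_k$ creates an infeasibility only of order $\delta_k^2$. To exploit this, we control the penalty parameter and the radius together, rather than bounding one and then the other.

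The size of $s_k^{\mathsf n}$ is also relevant to an observation in [6, Section 7]. It is shown there that the subproblem for the linearized constraints tends to fall into the hard case, and solvers such as that of Moré and Sorensen [13] are suggested for it. The customary treatment of the hard case adds an eigenvector to reach the boundary of the trust region. This gives a global minimizer that violates (1.2). When the tangential subproblem of [6] is solved exactly, we prove that such minimizers are safe precisely when the quasi-normal radius is $r\delta_k$ with $r<1/2$. For $r>1/2$ the algorithm can fail, from an open set of starting points, to minimize a linear function on a circle.

We also show that the result of [6] on the trust radius near a nondegenerate minimizer does not extend to multipliers that are merely consistent.

Our notation follows [6]. A subscript $k$ denotes evaluation at $(x_k,\lambda_k)$, the columns of $\nabla C$ are the constraint gradients, and norms are Euclidean. We write $P_k$ for the orthogonal projector onto the null space $\mathcal N_k$ of $\nabla C_k^T$, and we set

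$$g_k=\|P_k\nabla f_k\|=\|P_k\nabla_x\ell_k\|.$$

The letters $c$ and $K$ denote positive constants that are independent of $k$ and may change from line to line.

Section 2 describes the algorithm, and Section 3 proves the convergence theorems. Section 4 shows that the square-root threshold is sharp. Sections 5 and 6 treat the trust radius and the hard case, and Section 7 concludes.

## 2. Algorithm and general assumptions

### 2.1. The two components

Fix $r\in(0,1)$. If $C_k=0$, then $s_k^{\mathsf n}=0$. Otherwise $s_k^{\mathsf n}$ is feasible and attains a fixed fraction of the Cauchy decrease for

$$\text{minimize } \tfrac12\|C_k+\nabla C_k^Ts\|^2\quad\text{subject to } \|s\|\le r\delta_k. \tag{2.1}$$

Let $q_k(s)=\ell_k+\nabla_x\ell_k^Ts+\frac12s^TH_ks$, with $H_k$ symmetric. The tangential subproblem is

$$\text{minimize } q_k(s_k^{\mathsf n}+t)\quad\text{subject to } t\in\mathcal N_k,\ \ \|t\|\le\tilde\delta_k. \tag{2.2}$$

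Its radius is defined as in [6]. Let the columns of $W_k$ be a basis of $\mathcal N_k$. If $P_k\nabla q_k(s_k^{\mathsf n})\neq0$, then $\tilde\delta_k$ is the distance from $s_k^{\mathsf n}$ to the sphere $\|s\|=\delta_k$ along the direction $-W_kW_k^T\nabla q_k(s_k^{\mathsf n})$, so that

$$|\tilde\delta_k-\delta_k|\le\|s_k^{\mathsf n}\|. \tag{2.3}$$

Otherwise $\tilde\delta_k=(1-r)\delta_k$. In both cases $(1-r)\delta_k\le\tilde\delta_k\le(1+r)\delta_k$.

Let $t_k^*$ solve (2.2), and let $\gamma_k\ge0$ be its trust-region multiplier. By the optimality conditions for (2.2) (see [13]),

$$t_k^*\text{ minimizes } q_k(s_k^{\mathsf n}+t)+\tfrac12\gamma_k\|t\|^2\text{ on }\mathcal N_k,\qquad \gamma_k(\tilde\delta_k-\|t_k^*\|)=0. \tag{2.4}$$

In particular, $H_k+\gamma_kI$ is positive semidefinite on $\mathcal N_k$.

For fixed $\beta\in(0,1]$ and $\beta'\ge1$, the component $s_k^{\mathsf t}\in\mathcal N_k$ must satisfy the fraction of optimal decrease condition

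$$q_k(s_k^{\mathsf n})-q_k(s_k^{\mathsf n}+s_k^{\mathsf t})\ge\beta\big(q_k(s_k^{\mathsf n})-q_k(s_k^{\mathsf n}+t_k^*)\big),\qquad\|s_k^{\mathsf t}\|\le\beta'\tilde\delta_k. \tag{2.5}$$

The step $s_k=s_k^{\mathsf n}+s_k^{\mathsf t}$ then satisfies $\|s_k\|\le\kappa_0\delta_k$, where $\kappa_0=r+\beta'(1+r)>1$.

### 2.2. The algorithm

The merit function is $L(x,\lambda;\rho)=\ell(x,\lambda)+\rho\|C(x)\|^2$. Define

$$\begin{aligned}
V_k&=\|C_k\|^2-\|C_k+\nabla C_k^Ts_k\|^2,\\
pred_k(\rho)&=q_k(0)-q_k(s_k)-\Delta\lambda_k^T(C_k+\nabla C_k^Ts_k)+\rho V_k,\\
ared_k&=L(x_k,\lambda_k;\rho_k)-L(x_k+s_k,\lambda_k+\Delta\lambda_k;\rho_k),
\end{aligned}$$

and write $pred_k=pred_k(\rho_k)$. The following is the algorithm of [6], with (1.2) and (1.3) removed and with the tangential component computed at every iteration. The penalty update is El-Alem's [8].

**Algorithm 2.1.** Choose $x_0$, $\lambda_0$, $\rho_{-1}\ge1$, $\bar\rho>0$, $\alpha_1,\eta_1\in(0,1)$, and $0<\delta_0,\delta_{min}\le\delta_{max}$. For $k=0,1,\dots$:

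1. Compute $s_k^{\mathsf n}$ and $s_k^{\mathsf t}$. Stop if $g_k+\|C_k\|+\gamma_k=0$.
2. Choose $\Delta\lambda_k$.
3. If $pred_k(\rho_{k-1})\ge\frac12\rho_{k-1}V_k$, set $\rho_k=\rho_{k-1}$. Otherwise set $\rho_k=-2\,pred_k(0)/V_k+\bar\rho$.
4. If $ared_k<\eta_1pred_k$, reject the step: keep $x_k$ and $\lambda_k$, and set $\delta_{k+1}=\alpha_1\|s_k\|$. Otherwise accept it: set $x_{k+1}=x_k+s_k$ and $\lambda_{k+1}=\lambda_k+\Delta\lambda_k$, and choose $\delta_{k+1}\in[\max\{\delta_{min},\delta_k\},\delta_{max}]$.

A *run* is any sequence of choices that obeys these rules. Step 3 guarantees that

$$\rho_k\ge\rho_{k-1}\ge1,\qquad pred_k\ge\tfrac12\rho_kV_k,\qquad \rho_kV_k\ge-2\,pred_k(0). \tag{2.6}$$

**General assumptions.** All points $x_k$ and $x_k+s_k$ lie in an open convex set $\Omega$, and the following hold.

- **A.1** The functions $f$ and $C$ are twice continuously differentiable on $\Omega$. They and their first and second derivatives are bounded there.
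- **A.2** The matrix $\nabla C$ has full column rank, and $(\nabla C^T\nabla C)^{-1}$ is bounded on $\Omega$.
- **A.3** The sequences $\{H_k\}$, $\{\lambda_k\}$, and $\{\Delta\lambda_k\}$ are bounded.
- **A.4** For some $\alpha<1$, every rejection gives $\delta_{k+1}\le\alpha\delta_k$.

Assumption A.4 holds if $\alpha_1\kappa_0<1$. That repeated rejections drive the radius to zero is also used in [6, Lemma 3.9].

### 2.3. The relaxed conditions

In place of (1.2) we assume one of the following.

- **(N1)** $\|s_k^{\mathsf n}\|\le\omega(\|C_k\|)$ for a function $\omega$ with $\omega(t)/\sqrt t\to0$ as $t\downarrow0$.
- **(N2)** $r<1/2$, and $s_k^{\mathsf t}$ is a global solution of (2.2).

The accuracy of the multipliers and Hessians is measured by the bounded sequence

$$\mu_k=\|\nabla_x\ell_k\|+\|\Delta\lambda_k\|+\max_{0\le t\le1}\|H_k-\nabla^2_{xx}\ell(x_k+ts_k,\lambda_k)\|.$$

We call a run *consistent* if $\mu_k\to0$ along every subsequence on which $g_k+\|C_k\|+\|s_k\|\to0$. Consistency will replace (1.3) and the assumption of exact Lipschitz Hessians.

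A fixed multiplier error cannot be allowed. For the problem of minimizing $\kappa y$ subject to $y+z^2=0$, with $\kappa>0$, the algorithm with $\lambda_0=0$ and the exact Hessian stops at the origin. This point is the global maximizer, although $\|\nabla_x\ell_0\|=\kappa$ may be arbitrarily small.

## 3. Global convergence

Throughout this section the run is infinite, the general assumptions hold, and (N1) or (N2) holds. The first lemma puts the two cases in a common form.

**Lemma 3.1.** *There are a function $\omega(t)=o(\sqrt t)$ and vectors $n_k$, with $\|n_k\|\le\min\{\delta_k,\omega(\|C_k\|)\}$ and $n_k=0$ when $C_k=0$, that have the following properties. Put*

$$T_k=q_k(n_k)-q_k(s_k),\qquad E_k=q_k(n_k)-q_k(0)+\Delta\lambda_k^T(C_k+\nabla C_k^Ts_k),$$

*and $\hat g_k=\|P_k\nabla q_k(n_k)\|$. Then $pred_k(\rho)=T_k-E_k+\rho V_k$, and*

$$V_k\ge c\|C_k\|\min\{\|C_k\|,\delta_k\}, \tag{3.1}$$

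$$T_k\ge c\,\hat g_k\min\{\hat g_k,\delta_k\},\qquad T_k\ge c\,\gamma_k\delta_k^2, \tag{3.2}$$

$$E_k\le K(g_k+\delta_k)\|n_k\|+K\mu_k\|C_k\|, \tag{3.3}$$

$$|ared_k-pred_k|\le K\mu_k\|s_k\|^2+K\rho_k\big(\|C_k\|+\|s_k\|^2\big)\|s_k\|^2. \tag{3.4}$$

*In particular, $E_k\le K\|C_k\|^{1/2}$.*

*Proof.* We use Powell's estimate [15]: for a quadratic with gradient $v$ and Hessian $B$, the Cauchy decrease in a ball of radius $\delta$ is at least $\frac12\|v\|\min\{\|v\|/\|B\|,\delta\}$. With A.2 this gives (3.1). Since $V_k\ge0$, we have $\|\nabla C_k^Ts_k^{\mathsf n}\|\le2\|C_k\|$, and hence

$$\|(I-P_k)s_k^{\mathsf n}\|\le K\|C_k\|. \tag{3.5}$$

Under (N1), take $n_k=s_k^{\mathsf n}$. The first inequality in (3.2) follows from (2.5) and Powell's estimate. The second follows from (2.5) and from (2.4), by comparing $t_k^*$ with $t=0$.

Under (N2), take $n_k=(I-P_k)s_k^{\mathsf n}$ and $\omega(t)=Kt$. Every step $n_k+t$ with $t\in\mathcal N_k$ and $\|t\|\le(1-2r)\delta_k$ is available in (2.2). Powell's estimate on this smaller ball gives the first inequality in (3.2). Comparison with $t=-P_ks_k^{\mathsf n}$ in (2.4) gives

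$$T_k\ge\tfrac12\gamma_k(\tilde\delta_k^2-r^2\delta_k^2)\ge\tfrac12(1-2r)\gamma_k\delta_k^2.$$

In both cases (3.5) yields $\nabla_x\ell_k^Tn_k\le g_k\|n_k\|+K\mu_k\|C_k\|$. The other terms of $E_k$ are at most $K\delta_k\|n_k\|$ and $\mu_k\|C_k\|$. This proves (3.3). The last assertion follows because $\|n_k\|\le K\|C_k\|^{1/2}$.

Finally, put $l=C_k+\nabla C_k^Ts_k$ and $e=C(x_k+s_k)-l$. Then $\|l\|\le\|C_k\|$, $\|e\|\le K\|s_k\|^2$, and

$$ared_k-pred_k=q_k(s_k)-\ell(x_k+s_k,\lambda_k)-\Delta\lambda_k^Te-\rho_k(2l^Te+\|e\|^2).$$

Taylor's theorem gives (3.4). ∎

The next lemma does not require $\{\rho_k\}$ to be bounded. The device of estimating $\rho_k$ at the iterations where it increases comes from [4], [8].

**Lemma 3.2.** *For all $k$, $\delta_k\ge c\|C_k\|$ and $V_k\ge c\|C_k\|^2$. The sum of $pred_k$ over the accepted steps is finite.*

*Proof.* Suppose that $s_k$ is rejected and $\|s_k\|\le\|C_k\|$. By (2.6) and (3.1), $pred_k\ge c\rho_k\|C_k\|\|s_k\|$. By (3.4), $|ared_k-pred_k|\le K\rho_k\|s_k\|^2$. Hence $1-\eta_1\le K\|s_k\|/\|C_k\|$.

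Thus every rejected step has $\|s_k\|\ge c\|C_k\|$, and so $\delta_{k+1}\ge c\|C_{k+1}\|$. After an accepted step the same inequality holds, because $\delta_{k+1}\ge\delta_{min}$ and $C$ is bounded. With (3.1), this proves the first two assertions.

If $\rho_k>\rho_{k-1}$, then

$$\rho_k=2(E_k-T_k)/V_k+\bar\rho\le K\|C_k\|^{-3/2}.$$

Consequently

$$\sum_k(\rho_k-\rho_{k-1})\|C_k\|^2\le K\sum_k\frac{\rho_k-\rho_{k-1}}{\rho_k^{4/3}}\le K\int_1^\infty t^{-4/3}\,dt<\infty.$$

The sequence $L(x_k,\lambda_k;\rho_{k-1})$ is bounded below. At iteration $k$ it increases by $(\rho_k-\rho_{k-1})\|C_k\|^2$ and then, if the step is accepted, decreases by at least $\eta_1pred_k$. The last assertion follows. ∎

We now argue by contradiction. Suppose that, for some $\epsilon>0$, one of the following holds:

$$\begin{aligned}
&\text{(a) } g_k+\|C_k\|\ge\epsilon\text{ for all large }k;\\
&\text{(b) the run is consistent, and } g_k+\|C_k\|+\gamma_k\ge\epsilon\text{ for all large }k.
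\end{aligned} \tag{3.6}$$

**Lemma 3.3.** *Under (3.6), infinitely many steps are accepted, and $\delta_k\to0$ along them. Moreover $C_k\to0$, and for all large $k$,*

$$T_k\ge c(g_k+\delta_k)\delta_k. \tag{3.7}$$

*Proof.* We consider only large $k$. Since $|\hat g_k-g_k|\le K\|n_k\|$, there is a $c_0>0$ such that $\|C_k\|\le c_0$ implies $\hat g_k+\gamma_k\ge\epsilon/2$. In that case $T_k\ge c\delta_k^2$, by (3.2) and $\delta_k\le\delta_{max}$. We also have

$$g_k\delta_k\le\hat g_k\delta_k+K\delta_k^2\le\hat g_k\min\{\hat g_k,\delta_k\}+K\delta_k^2.$$

Hence (3.7) holds whenever $\|C_k\|\le c_0$.

Suppose that all steps from some index on are rejected. Then $x_k$ is eventually constant and $\delta_k\to0$, so $C_k=0$ by Lemma 3.2. Thus $\rho_k$ is eventually constant and $pred_k=T_k$. By (3.4) and (3.7),

$$\left|\frac{ared_k}{pred_k}-1\right|\le K\,\frac{\mu_k\delta_k+\delta_k^3}{g_k+\delta_k}.$$

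If the constant value of $g_k$ is positive, the right-hand side tends to zero. If it is zero, we are in case (b), so $\mu_k\to0$ and the same is true. Some later step is therefore accepted, a contradiction.

If $\|C_k\|\le c_0$ and $E_k\le T_k/2$, then $pred_k\ge c\delta_k^2$. Otherwise $\|C_k\|\ge c\delta_k^4$, because $E_k\le K\|C_k\|^{1/2}$, and then $pred_k\ge V_k/2\ge c\delta_k^8$. By Lemma 3.2, $\delta_k\to0$ along the accepted steps.

Finally, if $k'\ge k$ is the next accepted iteration, then $\|C_k\|=\|C_{k'}\|\le K\delta_{k'}\to0$. ∎

We record one consequence. Under (3.6), for each $\zeta>0$ there is a $\sigma>0$ such that, for all large $k$,

$$\mu_kd\le\zeta(g_k+d)\quad\text{whenever } d\in\{\delta_k,\|s_k\|\}\text{ and } d\le\sigma. \tag{3.8}$$

Indeed, since $C_k\to0$, there is a $\sigma_1>0$ such that, for large $k$, the inequalities $g_k\le\sigma_1$ and $\|s_k\|\le\sigma_1$ imply $\mu_k\le\zeta$. This is vacuous in case (a) and follows from consistency in case (b). Now choose $\sigma\le\sigma_1/\kappa_0$ with $\sigma\sup_k\mu_k\le\zeta\sigma_1$, and consider separately $g_k\le\sigma_1$ and $g_k>\sigma_1$.

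The next lemma identifies the relation between the penalty parameter and the radius that the algorithm will preserve.

**Lemma 3.4.** *Assume (3.6), and fix $b>0$. For all large $k$, the inequality*

$$\rho_{k-1}\delta_k^3\ge b(g_k+\delta_k) \tag{3.9}$$

*implies that $\rho_k=\rho_{k-1}$ and*

$$pred_k\ge\tfrac12(T_k+\rho_kV_k). \tag{3.10}$$

*Proof.* In this proof the constants may depend on $b$. Put $D_k=T_k+\rho_{k-1}V_k$. By (3.7), (3.9), Lemma 3.2, and the weighted arithmetic–geometric mean inequality,

$$D_k\ge c(g_k+\delta_k)\Big(\delta_k+\frac{\|C_k\|^2}{\delta_k^3}\Big)\ge c(g_k+\delta_k)\max\Big\{\delta_k,\ \|C_k\|^{1/2},\ \frac{\|C_k\|}{\delta_k}\Big\}.$$

If $C_k=0$, then $E_k=0$. Otherwise (3.3) gives

$$\frac{E_k}{D_k}\le K\,\frac{\omega(\|C_k\|)}{\|C_k\|^{1/2}}+K\min\Big\{\frac{\mu_k\delta_k}{g_k+\delta_k},\ \frac{\mu_k\|C_k\|}{\delta_k^2}\Big\}.$$

The first term tends to zero. The minimum does too: by (3.8) it is at most $\zeta$ when $\delta_k\le\sigma$, and it is at most $K\|C_k\|/\sigma^2$ otherwise.

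Hence $E_k\le D_k/2$ for all large $k$ that satisfy (3.9). Then $pred_k(\rho_{k-1})\ge D_k/2$, and Step 3 leaves the penalty parameter unchanged. ∎

**Theorem 3.1.** *Let an infinite run of Algorithm 2.1 satisfy the general assumptions and either (N1) or (N2). Then*

$$\liminf_{k\to\infty}\,(g_k+\|C_k\|)=0. \tag{3.11}$$

*If the run is also consistent, then*

$$\liminf_{k\to\infty}\,(g_k+\|C_k\|+\gamma_k)=0. \tag{3.12}$$

*Proof.* If either assertion fails, then (3.6) holds. We first find a $\tau>0$ such that, for large $k$, a step is accepted whenever it satisfies (3.10) and

$$\rho_k\|s_k\|^3\le\tau(g_k+\|s_k\|). \tag{3.13}$$

By (3.7), $T_k\ge c(g_k+\|s_k\|)\|s_k\|$. So (3.13) and Lemma 3.2 give

$$\rho_k\|s_k\|^4\le K\tau T_k,$$

$$\rho_k\|C_k\|\|s_k\|^2=\big(\rho_k\|C_k\|^2\big)^{1/2}\big(\rho_k\|s_k\|^4\big)^{1/2}\le K\sqrt\tau\,(T_k+\rho_kV_k).$$

Inequality (3.13) also implies $\|s_k\|\le K\tau^{1/3}$. Given $\zeta>0$, it follows from (3.8) that $\mu_k\|s_k\|^2\le K\zeta T_k$ when $\tau$ is small and $k$ is large. By (3.4) and (3.10),

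$$\left|\frac{ared_k}{pred_k}-1\right|\le K(\zeta+\sqrt\tau+\tau),$$

where $K$ does not depend on $\zeta$ or $\tau$. Choose $\zeta$, and then $\tau$, so that the right-hand side is at most $1-\eta_1$.

Now set

$$b=\min\Big\{\alpha_1^3\tau,\ \frac{\delta_{min}^3}{\sup_kg_k+\delta_{max}}\Big\}.$$

Then (3.9) holds after every accepted step. Suppose that it holds at a large index $k$ and that $s_k$ is rejected. Lemma 3.4 gives (3.10), so (3.13) must fail. Since $g_{k+1}=g_k$ and $\delta_{k+1}=\alpha_1\|s_k\|$,

$$\rho_k\delta_{k+1}^3>\alpha_1^3\tau(g_k+\|s_k\|)\ge b(g_{k+1}+\delta_{k+1}).$$

By induction, starting after a sufficiently late accepted step, (3.9) holds for all large $k$.

Lemma 3.4 now shows that $\rho_k$ is eventually equal to a constant $\rho_*$. Then (3.9) gives $\delta_k^2\ge b/\rho_*$ for all large $k$, which contradicts Lemma 3.3. ∎

When $\{W_k\}$ is bounded, (3.12) implies the conclusion of [6, Theorem 3.1]. Under (N1), the proof of (3.11) uses only the first inequality in (3.2), so a tangential decrease of Cauchy type is enough for that part.

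**Theorem 3.2.** *Let an infinite run satisfy the general assumptions and either (N1) or (N2), and let $\{x_k\}$ lie in a compact subset of $\Omega$. Suppose that $H_k=\nabla_{xx}^2\ell_k$, $\lambda_k=\lambda(x_k)$, and $\lambda_k+\Delta\lambda_k=\lambda(x_k+s_k)$. Here $\lambda(\cdot)$ is continuous and satisfies $\nabla_x\ell(x,\lambda(x))=0$ at every limit point $x$ that is stationary for (1.1). Then some limit point satisfies the second-order necessary optimality conditions.*

*Proof.* Any subsequence on which $g_k+\|C_k\|+\|s_k\|\to0$ has a further subsequence converging to a stationary point. Along the latter, $\mu_k\to0$ by continuity. The run is therefore consistent.

By (3.12), some subsequence converges to a stationary point $x_*$ with $\gamma_k\to0$. The matrices $P_k(H_k+\gamma_kI)P_k$ are positive semidefinite, and the projector depends continuously on $x$ by A.2. Hence $\nabla_{xx}^2\ell(x_*,\lambda(x_*))$ is positive semidefinite on the null space of $\nabla C(x_*)^T$. ∎

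In [6, Section 4], the first condition in (1.3) is obtained by pairing each multiplier formula with a quasi-normal component for which $\nabla_x\ell_k^Ts_k^{\mathsf n}=0$. Theorem 3.2 needs no such pairing. For example, adjoint multipliers may be combined with the minimum-norm normal component.

## 4. Examples at the threshold

We now show that the little-$o$ in (N1) cannot be replaced by a small constant. Write $x=(y,w,z)\in\mathbb R^3$, and consider

$$\text{minimize } \tfrac12(w^2-\varepsilon z^2)\quad\text{subject to } y-z^2=0, \tag{4.1}$$

$$\text{minimize } \varepsilon z\quad\text{subject to } y-z^2=0. \tag{4.2}$$

Both problems have the optimal control form of [6, Section 4.1], with state $y$. We use the adjoint multipliers, which are identically zero, and exact Hessians. Assumptions A.1–A.3 hold on every ball.

**Theorem 4.1.** *Let $\kappa>0$, and fix any values of the parameters of Algorithm 2.1 other than $\beta$.*

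*(i) For every $\beta<1$, there are an $\varepsilon>0$ and a run on (4.1) that converges to the strict saddle point at the origin, with $\gamma_k\ge\varepsilon/2$ for all $k$. This run has $\nabla_x\ell_k^Ts_k^{\mathsf n}=0$ and $\Delta\lambda_k=0$, so it satisfies (1.3).*

*(ii) For every sufficiently small $\beta$, there are an $\varepsilon>0$ and a run on (4.2) that converges to a feasible nonstationary point.*

*Both runs are consistent and satisfy the general assumptions. In both, every $s_k^{\mathsf n}$ is a global solution of (2.1) with $\|s_k^{\mathsf n}\|\le\kappa\|C_k\|^{1/2}$.*

*Proof.* We may assume that $\kappa\le1$. Choose, in this order,

- $\theta\in(0,\kappa/4]$ with $2\theta^4\le1-\eta_1$;
- $N\ge4$ with $\alpha_1N\min\{r,1-r\}\ge1$;
- $\Lambda\ge4N/(\alpha_1(1-r))$ with $\alpha_1(1+2/\Lambda)<1$ and $\theta^4\Lambda^3>16$;
- $h_0\in(0,\kappa/4]$ with $\Lambda h_0<\min\{\delta_0,\delta_{min}\}$.

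The number $\varepsilon$ is chosen last. We drop the iteration index.

*Common features.* Each iterate will satisfy $w=0$, $0\le z\le1/4$, and $C=-h^2$ for some $h\in(0,h_0]$. Its quasi-normal component will solve the linearized constraint and have norm at most $\kappa h$. Every radius used at this iterate will be at least $\alpha_1Nh$, so that $h\le\min\{r,1-r\}\delta$.

Every trial step will have the form $s=(h^2+2zs_z,\,s_w,\,s_z)$ with $|s_w|\le h$. For such a step, $C(x+s)=-s_z^2$ and

$$\|s\|\le2h+\tfrac98|s_z|, \tag{4.3}$$

$$pred=f(x)-f(x+s)+\rho h^4,\qquad ared=pred-\rho s_z^4. \tag{4.4}$$

By (2.6), the updated penalty parameter satisfies

$$pred\ge\tfrac12\rho h^4,\qquad \rho h^4\ge2\big(f(x+s)-f(x)\big). \tag{4.5}$$

In particular, a step with $|s_z|=\theta h$ has $ared/pred\ge1-2\theta^4\ge\eta_1$. It is accepted, and it replaces $h$ by $\theta h$.

The first radius at each iterate exceeds $\Lambda h$. As long as $\delta>\Lambda h$, we solve (2.2) exactly and call the result a *long step*. In both constructions $P\nabla q(s^{\mathsf n})\ne0$, and the solution of (2.2) lies on the boundary. Hence (2.3) gives $\big|\|s\|-\delta\big|\le2h$, and (4.3) gives $|s_z|\ge\delta/2$.

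We will check that all long steps are rejected. Each rejection multiplies the radius by a factor between $\alpha_1/2$ and $\alpha_1(1+2/\Lambda)<1$. After finitely many of them,

$$\tfrac12\alpha_1\Lambda h<\delta\le\Lambda h. \tag{4.6}$$

Put $a=\kappa h/2$.

*(i)* We maintain the conditions

$$z=\frac{\theta h}{1-\theta},\qquad \rho h^2\ge\varepsilon. \tag{4.7}$$

They hold at the starting point with $h=h_0$, provided $\varepsilon\le h_0^2$. Take

$$s^{\mathsf n}=(h^2,a,0).$$

This vector has norm at most $\kappa h$ and is orthogonal to $\nabla_x\ell=(0,0,-\varepsilon z)$. By (2.4), a long step has $s_w=\gamma a/(1+\gamma)\in[0,a]$.

Since $z\le h$, equations (4.4) and (4.7) show that any step with $|s_z|\ge2h$ has

$$ared\le\varepsilon s_z^2-\tfrac{15}{16}\rho s_z^4\le\big(\varepsilon-\tfrac{15}4\rho h^2\big)s_z^2<0. \tag{4.8}$$

Thus the long steps are rejected. When (4.6) is reached, we make two more trials. With $\xi=((1-\beta)/2)^{1/2}$, they are given by

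$$(s_w,s_z)=(\xi a,\,Nh)\qquad\text{and then}\qquad(s_w,s_z)=(0,\,-\theta h).$$

The first has $\|s^{\mathsf t}\|\le2Nh\le(1-r)\delta$ and $Nh\le\|s\|\le2Nh$. It is rejected by (4.8), and the new radius lies between $\alpha_1Nh$ and $\alpha_1\delta$. The second has $\|s^{\mathsf t}\|\le h$, so it is feasible for (2.2) at the new radius. It is accepted.

We verify (2.5) for these two trials. When $\delta\le\Lambda h$, the optimal decrease in (2.2) is at most

$$\tfrac12a^2+\tfrac12\varepsilon(1+2\Lambda)^2h^2.$$

The two tangential components give decreases of at least $\frac14(1+\beta)a^2$ and $\frac12a^2-\frac12\varepsilon h^2$, respectively. Since $a=\kappa h/2$ and $\beta<1$, both satisfy (2.5) when $\varepsilon$ is small, uniformly in $h$.

The purpose of the first trial is to raise the penalty parameter. For small $\varepsilon$ it has

$$f(x+s)-f(x)\ge\tfrac12\xi^2a^2-\tfrac12\varepsilon(N+1)^2h^2\ge\tfrac1{16}\xi^2\kappa^2h^2.$$

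By (4.5), $\rho(\theta h)^2\ge\theta^2\xi^2\kappa^2/8$, which is at least $\varepsilon$ when $\varepsilon$ is small. The accepted step replaces $(h,z)$ by $(\theta h,\theta z)$, so (4.7) is restored.

The iterates therefore converge to the origin, where the reduced Hessian is $\operatorname{diag}(1,-\varepsilon)$. Testing $H+\gamma I$ on the null vector $(2z,0,1)$ gives $\gamma\ge\varepsilon/(1+4z^2)\ge\varepsilon/2$.

*(ii)* Let $\beta\le\kappa/(8\Lambda)$ and $\varepsilon\le h_0^3$. Start with $z=0$ and $h=h_0$. This time we maintain $\rho h^3\ge\varepsilon\theta^4$, and we take

$$s^{\mathsf n}=(h^2+2za,\,0,\,a).$$

Again $\|s^{\mathsf n}\|\le\kappa h$. A long step has $s_w=0$ and $|s_z|\ge\Lambda h/2$. It is rejected, because

$$ared\le\varepsilon|s_z|-\tfrac12\rho s_z^4\le\varepsilon|s_z|\big(1-\theta^4\Lambda^3/16\big)<0.$$

When (4.6) is reached, take $(s_w,s_z)=(0,\theta h)$. The tangential component has norm at most $h$ and decreases the model by $\varepsilon(a-\theta h)\ge\varepsilon\kappa h/4$. The optimal decrease is at most $2\varepsilon\Lambda h$, so (2.5) holds.

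This step is accepted, and (4.5) gives $\rho(\theta h)^3\ge2\varepsilon\theta^4$. The construction can therefore be repeated. The coordinate $z$ increases to $\theta h_0/(1-\theta)\le1/4$, and $C\to0$. The limit is feasible, and it is not stationary because (4.2) has no stationary points.

Assumption A.4 was verified along the way. The first run is consistent because $\mu_k=\varepsilon z_k\to0$. The second is consistent because $g_k$ is bounded away from zero. ∎

## 5. The trust radius under Newton multipliers

Suppose that the iterates converge to a point where the reduced Hessian is positive definite. Theorem 5.2 of [6] states that eventually all steps are accepted and the radius stays away from zero. Its hypotheses include (1.3) with $\|s_k\|$ in place of $\delta_k$.

In view of Theorem 3.1, one may ask whether consistency is enough here too. It is not, even for the *Newton multipliers*

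$$\lambda_k+\Delta\lambda_k=\operatorname*{argmin}_\lambda\|\nabla f_k+H_ks_k+\nabla C_k\lambda\|. \tag{5.1}$$

For a full SQP step, these are the multipliers of the quadratic subproblem.

As in the examples of Cartis, Gould, and Toint [2], we prescribe the iterates and then fit the functions. Wu, Wang, and Hu [16] have shown that stabilized SQP can lose q-superlinear convergence in $x$. There the cause is the stabilization, whereas here it is the acceptance test.

**Theorem 5.1.** *For any parameters of Algorithm 2.1, there is a problem with $n=2$, $m=1$, and Lipschitz continuous second derivatives that has the following property. Use exact Hessians, the minimum-norm solution of (2.1), the exact solution of (2.2), and the multipliers (5.1). From a suitable starting point, the run satisfies the general assumptions, is consistent, and converges to a minimizer with positive definite reduced Hessian. Nevertheless, infinitely many full SQP steps are rejected, $\liminf\delta_k=0$, and the sequence of distinct iterates does not converge q-superlinearly.*

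*Proof.* Write $x=(y,u)$. For a small $e_0>0$, define recursively

$$u_j=e_j^7,\qquad v_j=\tfrac12e_j^{12},\qquad d_j=\alpha_1(u_j^2+v_j^2)^{1/2},\qquad e_{j+1}=u_j-(d_j^2-v_j^2)^{1/2}.$$

Below, $o(1)$ refers to $e_0\to0$ and is uniform in $j$. We have

$$e_{j+1}=(1-\alpha_1+o(1))u_j,\qquad e_j^2v_j=\tfrac12u_j^2. \tag{5.2}$$

Put $a_j=(0,e_j)$ and $b_j=(-v_j,u_j)$. Let $\chi$ be a smooth function that equals one near the origin and is supported in the ball of radius $\alpha_1/5$. For $p\ne0$, set $\chi_p(x)=\chi((x-p)/\|p\|)$. Along the sequence $a_0,b_0,a_1,\dots$, each norm is at most $1-\alpha_1/2$ times the preceding one, so the corresponding cutoffs have disjoint supports. Define

$$f=\tfrac12u^2-\sum_j\big(e_j^2y+e_j^7(u-e_j)\big)\chi_{a_j}-\sum_ju_j^3\chi_{b_j},\qquad C=y+\sum_jv_j\chi_{a_j}.$$

A term centered at $p$ has derivatives of order $i\le3$ bounded by $K\|p\|^{3-i}$. Hence $f$ and $C$ have Lipschitz continuous second derivatives, and $\nabla C$ is uniformly close to $(1,0)$.

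At the origin and at all the points $a_j$ and $b_j$,

$$\nabla C=(1,0),\qquad\nabla^2C=0,\qquad\nabla^2f=\operatorname{diag}(0,1).$$

The origin is thus a minimizer with multiplier zero and reduced Hessian $1$. At $a_j$ and $b_j$, formula (5.1) returns $-\partial f/\partial y$. By (5.2),

$$L(a_j,0;\rho)=\tfrac12e_j^2+\rho v_j^2,\qquad L(b_j,e_j^2;\rho)=-u_j^3+\rho v_j^2. \tag{5.3}$$

Suppose that the algorithm is at $a_j$ with $\lambda=0$, $\rho\le e_j^{-2}$, and $\delta\ge\min\{\delta_0,\delta_{min}\}$. For $j=0$ this holds if we start at $(a_0,0)$ with $e_0$ small. We follow three iterations.

*First iteration.* Here $C=v_j$ and $\nabla f=(-e_j^2,\,e_j-e_j^7)$. The full SQP step leads to $b_j$, with multiplier $e_j^2$. It has

$$q(s)-q(0)=e_j^2v_j-\tfrac12(e_j-e_j^7)^2<0,$$

so $\rho$ is unchanged. Both $pred$ and $ared$ equal $\frac12e_j^2(1+o(1))$, and the step is accepted.

*Second iteration.* Now $C=-v_j$ and $\nabla_x\ell=(e_j^2,u_j)$. The full SQP step is $(v_j,-u_j)$. It leads exactly to the solution, with the exact multiplier. By (5.2), $q(s)=q(0)$, so $\rho$ is again unchanged. But (5.3) gives

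$$ared=-u_j^3+\rho v_j^2\le-e_j^{21}+e_j^{22}<0.$$

The step is rejected, and the radius becomes $d_j$.

*Third iteration.* We have $s^{\mathsf n}=(v_j,0)$ and $\tilde\delta=(d_j^2-v_j^2)^{1/2}<u_j$. The step leads to $a_{j+1}$ with multiplier zero, and $q(s)-q(0)=\frac12e_{j+1}^2$. Step 3 of the algorithm sets

$$\rho=e_{j+1}^2/v_j^2+\bar\rho=O(e_j^{-10}).$$

This is at most $e_{j+1}^{-2}$, which is of order $e_j^{-14}$. Moreover $pred\ge\frac12e_{j+1}^2$, and (5.3) gives

$$ared=pred-u_j^3-\rho v_{j+1}^2=(1+o(1))\,pred.$$

The step is accepted, which completes the induction.

Thus $x_k\to0$ and $\mu_k\to0$, while $d_j\to0$ and $\|a_{j+1}\|/\|b_j\|\to1-\alpha_1>0$. ∎

## 6. Boundary solutions in the hard case

When the minimum-norm solution of $C_k+\nabla C_k^Ts=0$ is shorter than $r\delta_k$, subproblem (2.1) is in the hard case [6, Section 7]. Adding a null vector of suitable length then gives a global solution on the boundary.

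By case (N2) of Theorem 3.1, such solutions are harmless if $r<1/2$ and (2.2) is solved exactly. The restriction on $r$ cannot be relaxed.

**Theorem 6.1.** *Use exact Hessians, least-squares multipliers, and global solutions of (2.1) and (2.2).*

*(i) Let $r>1/2$ and $\delta_0=\delta_{max}$, and reset the radius to $\delta_{max}$ after each accepted step. Consider the problem*

$$\text{minimize } y\quad\text{subject to } \tfrac12(y^2+z^2-1)=0.$$

*Let $\bar x=(\bar y,\bar z)$ be feasible, with $\bar y>0$ and $\delta_{max}/2<|\bar z|/\bar y<r\delta_{max}$. From every infeasible $x_0$ close enough to $\bar x$, there is a run with $\|s_k^{\mathsf n}\|=r\delta_k$ for all $k$ that converges to a nonstationary point.*

*(ii) Let $r=1/2$ and $\delta_{min}<\delta_{max}$. For a suitable problem, starting point, and initial radius, there is again a run with $\|s_k^{\mathsf n}\|=r\delta_k$ for all $k$ that converges to a nonstationary point.*

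*These runs satisfy the general assumptions. Hence, for this exact version of the algorithm, (3.11) holds for all infinite runs satisfying the general assumptions, whatever the other parameters, if and only if $r<1/2$.*

*Proof.* *(i)* All estimates are uniform for infeasible $x=(y,z)$ in a small neighborhood of $\bar x$. There $\lambda=-y/\|x\|^2<0$, $H=\lambda I$, and $\nabla_x\ell=ge$, where $g=|z|/\|x\|$ and $e$ is a unit vector orthogonal to $x$.

The solutions of the linearized constraint are $s=p+te$, with $p=-Cx/\|x\|^2$. They satisfy

$$q(s)-q(0)=|\lambda|\big(t_*t-\tfrac12\|s\|^2\big),\qquad C^+:=C(x+s)=\tfrac12\|s\|^2,$$

where $t_*=|z|\|x\|/y$. The number $t_*$ stays in a compact subinterval of $(\delta_{max}/2,\,r\delta_{max})$. We always choose

$$s^{\mathsf n}=p+(r^2\delta^2-\|p\|^2)^{1/2}e,$$

and we check below that $r\delta>\|p\|$.

The model is a concave parabola in $t$ with vertex $t_*$. Unless $s^{\mathsf n}$ is at the vertex, the exact tangential step moves away from the vertex until $\|s\|=\delta$. If $s^{\mathsf n}$ is at the vertex, the tangential step has length $(1-r)\delta$. In either case $0<\|s\|\le\delta$.

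At the first trial from $x$ we have $\delta=\delta_{max}$, so $s^{\mathsf n}$ lies beyond the vertex. Hence $t=(\delta_{max}^2-\|p\|^2)^{1/2}$. Since $t_*>\delta_{max}/2$, this gives $q(s)-q(0)\ge c>0$. By (2.6),

$$\rho C^2\ge2c$$

at this trial and at all later trials from $x$.

The Lagrangian is quadratic in $x$, so $ared=pred-\Delta\lambda\,C^+-\rho(C^+)^2$. It follows that all these trials satisfy

$$pred=\rho C^2\big(1+O(\|s\|)\big),\qquad ared=\rho C^2\big(1-(C^+/C)^2+O(\|s\|)\big). \tag{6.1}$$

An accepted step has $ared>0$. By (6.1), it has $C^+=O(|C|)$, that is, $\|s\|=O(|C|^{1/2})$. Using (6.1) again, we find for small $|C|$ that

$$0<C^+\le(1-\eta_1/2)^{1/2}|C|. \tag{6.2}$$

Conversely, for small $|C|$, a step with $(C^+/C)^2\le(1-\eta_1)/2$ is accepted. Rejected steps therefore have $\|s\|\ge c|C|^{1/2}$. So the radius never falls below a multiple of $|C|^{1/2}$, which ensures $r\delta>\|p\|$, and a step is accepted after finitely many trials.

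By (6.2), the accepted steps have total length $O(|C(x_0)|^{1/2})$. If $x_0$ is close enough to $\bar x$, the iterates stay in the neighborhood by induction, and they converge. Since $g$ is bounded away from zero there, the limit is not stationary.

*(ii)* Minimize $-\frac12z^2$ subject to $y+y^2=0$. The least-squares multiplier is identically zero. Start from $z_0=\delta_{min}/2$ and a small $y_0>0$, and set

$$p_k=-\frac{C_k}{1+2y_k},\qquad\delta_k=2(z_k^2+p_k^2)^{1/2},\qquad s_k^{\mathsf n}=(p_k,-z_k).$$

Then $s_k^{\mathsf n}$ is a boundary solution of (2.1), and $\nabla q_k(s_k^{\mathsf n})=0$. Thus $\tilde\delta_k=\delta_k/2$, and $s_k^{\mathsf t}=(0,\delta_k/2)$ solves (2.2). The step gives

$$y_{k+1}=\frac{y_k^2}{1+2y_k}>0,\qquad z_{k+1}=(z_k^2+p_k^2)^{1/2}.$$

We have $pred_k=\frac12p_k^2+\rho_kC_k^2$ and $ared_k=pred_k-\rho_kp_k^4$, with $|p_k|\le C_k$. For small $y_0$ every step is accepted. The radii increase and remain in $[\delta_{min},\delta_{max}]$, so they are admissible. The iterates converge to a point $(0,z_\infty)$ with $z_\infty>0$, which is not stationary.

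The last assertion of the theorem follows from (i), (ii), and Theorem 3.1. ∎

## 7. Concluding remarks

Theorems 3.1 and 4.1 locate the limit of the global theory in [4] and [6]. Under the general assumptions, a quasi-normal component of size $o(\|C_k\|^{1/2})$ is admissible, whereas one of size $\kappa\|C_k\|^{1/2}$ need not be. For second-order convergence, the conditions (1.3) can be replaced by consistency. Theorem 5.1 shows that the same replacement is not possible in the local theory.

The runs in Sections 4 and 6 make unfavorable choices among the permitted steps. They limit what can be proved for the general algorithm, and they do not say that a particular implementation will fail. The threshold $r=1/2$ refers to the tangential subproblem (2.2), which is centered at $s_k^{\mathsf n}$. If a hard-case solver is used for (2.1), removing the null-space part of its output leaves the linearized residual unchanged and restores (1.2), by (3.5).

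The example of Section 5 has only the smoothness assumed in [6]. We do not know whether there is an analytic example with the same behavior.
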